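# Change-point analysis of textual data with drifting document lengths: exact tests and their price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change-point tests for independent documents from an unknown mixture of multinomial distributions when document lengths drift over time. A possibly randomized test is *valid* if its size is at most $\alpha$ under every mixing law, and *exact* if its size always equals $\alpha$. For any vocabulary and any specified alternative, we show that detectability by exact tests is governed by a distance to the *signed* mixtures, up to constants and the removal of two documents.

We then fix the number of keywords and consider $M$ words, lengths between $m\ge2$ and $n\le cM$, and a change away from the ends of the corpus. Put $r=n/\sqrt{mM}$, and let $v$ bound the between-document variance. In the worst case over such designs, the squared detection radius has order $(1+nv+r)/M$ for valid tests and $(1+nv+r^2/\min\{m,\log(e+r)\})/M$ for exact tests. Validity and exactness therefore have different polynomial prices. If $r\to0$, the multinomial CUSUM test has an exact version that loses no local power under multinomial sampling. For bounded lengths and a fixed number of months, exact tests are also asymptotically efficient under heterogeneity, provided that all count vectors have positive probability.

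**Keywords:** multinomial mixtures; CUSUM statistics; similar tests; minimax detection; rarefaction

## 1 Introduction

A change in a stream of texts is usually sought in the frequencies of selected words or in the proportions of latent topics [3]. In both cases the test has to be calibrated against a null hypothesis under which documents differ from each other even though nothing changes in time.

Milošević and Perović [10] proposed a CUSUM statistic that measures time by the cumulative number of words. Under multinomial sampling its limiting null law does not depend on how the text is spread over time. Their simulations show that this calibration fails under document-level heterogeneity, and they recommend resampling whole documents instead. They also point out that such resampling presumes a stable length distribution. Neither calibration covers heterogeneity and drifting lengths together. The test of Cai, Ke and Turner [4] allows unequal lengths and large vocabularies, but its calibration is asymptotic, and its null hypothesis concerns the realized word probabilities rather than their law.

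The same difficulty is familiar for sequencing data, where depth plays the role of length. The standard remedy is *rarefaction*: all samples are cut down to a common length, after which permutation tests are exact. The resulting loss of power has long been debated [6, 9].

Two questions remain. How much power must be given up for a test to be valid under every mixing law? Does it cost anything more to be exact, as a permutation test is? We answer them as follows.

1. For any lengths, vocabulary and specified alternative, Theorem 3.1 determines when an exact test can be powerful, up to constants and the removal of two documents. For valid tests the relevant set is the convex hull of the multinomial laws. For exact tests it is their affine hull.
2. For a fixed number of keywords and an interior change-point, Theorem 3.2 gives the worst-case detection radius of both classes up to constants. Both prices appear when the longest documents exceed the geometric mean of the shortest length and the corpus size.
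3. Well below that threshold, Theorem 4.2 makes the Brownian bridge limit of [10] hold exactly, under every mixing law. For bounded lengths and a fixed number of months, Theorem 4.4 shows that exactness loses no efficient information under heterogeneity.

For example, let half of the $M$ words lie in documents of bounded length $m\ge 2$ before the change, and half in documents of length $M^{3/4}$ after it. If the data are in fact multinomial, the smallest detectable change has the following order.

| Class of tests | Detection radius |
|---|---|
| Valid only under the multinomial model | $M^{-1/2}$ |
| Valid under every mixing law | $M^{-3/8}$ |
| Exact under every mixing law | $M^{-1/4}$ |
| Applied after rarefaction to length $m$ | at least $M^{-1/8}$ |

The part of Theorem 3.1 about valid tests belongs to the classical theory of convex hypotheses [5, 7], and we include it for comparison. Exact tests are the similar tests of the older literature [8], and Andrews [1] showed that similarity can destroy power for inequality hypotheses. Romano and Wolf [11] combined conservative validity with efficiency for a bounded mean. Barber and Janson [2] developed approximately valid resampling for parametric models without a useful sufficient statistic. To our knowledge, the characterization of exact tests, the two radii and the exact calibrations below are new.

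Section 2 describes the model and the basic exact test. Sections 3 and 4 contain the finite-sample and asymptotic results, and Section 5 concludes. A polynomial estimate is proved in the Appendix.

## 2 Proposed methodology

We use the following notation.

- There are $V$ keywords, and all other words form one further category.
- There are $N$ independent documents, ordered in time and grouped into $T$ months.
- Document $i$ has a nonrandom length $n_i$ and a count vector $X_i$.
- $M_k$ is the number of words up to month $k$, and $M=M_T$.
- For a measure $G$ on the probability simplex, $P_{G,\ell}=\int \mathrm{Mult}(\ell,p)\,G(dp)$.

The null hypothesis is
$$H_0:\quad X_i\sim P_{G,n_i}\ \text{ for all } i,\ \text{ for some probability measure } G.$$
It contains the multinomial and Dirichlet mixture models of [10]. Under the alternative, the mixing law is $G_0$ up to some month and $G_1$ afterwards.

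Fix $\alpha\in(0,1/4)$. A test is a rejection probability $\phi\in[0,1]$. It is **valid** if $\mathbb E_G\phi\le\alpha$ for all $G$, and **exact** if $\mathbb E_G\phi=\alpha$ for all $G$. To *thin* a document to length $\ell$ is to keep $\ell$ of its words at random. This turns $P_{G,n_i}$ into $P_{G,\ell}$.

Suppose that we have pairs of documents $(X_j,X_j')$, with a common length $\ell_j$ within each pair. Let the scores $\psi_j$ satisfy
$$\sum_j \mathbb E_{\mathrm{Mult}(\ell_j,p)}\psi_j=0\qquad\text{for every }p. \tag{2.1}$$
Put $S=\sum_j\psi_j(X_j)$ and $S'=\sum_j\psi_j(X_j')$. Let $\mathbb E_*$ and $\mathbb P_*$ refer to independent fair swaps within the pairs, with the data held fixed. Given a target $\mu>0$ and a tolerance $\eta>0$, we propose
$$U=\frac1\mu\,\mathbb E_*\big[S\,\mathbf 1\{|S'-\mu|\le\eta\mu\}\big],\qquad 
\phi=\alpha+\frac{1-\alpha}{1+11\eta}\,U. \tag{2.2}$$
Although $S/\mu$ can be very large, averaging over the swaps keeps $\phi$ in $[0,1]$ for every data set.

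**Lemma 2.1.** *Assume (2.1), $11\eta\le\alpha$, and $\max\psi_j-\min\psi_j\le\eta\mu$ for all $j$. Then $\phi$ is an exact test. Whenever the two documents of each pair have the same law,*
$$\mathbb E\phi\ge \mathbb P(|S-\mu|\le\eta\mu)-22\eta .$$

***Proof.*** Under $H_0$, after any fixed choice of swaps, $S$ is centred and independent of $S'$. Hence $\mathbb E_GU=0$.

Now fix the data. Put $w=\eta\mu$, $a=\mu-(S+S')/2$ and $q=\mathbb P_*(|S'-\mu|\le w)$. Under random swaps, $S'=(S+S')/2+W$, where $W$ is a sum of independent symmetric steps of size at most $w/2$. Thus $q=\mathbb P_*(|W-a|\le w)$.

We claim that $q|a|\le5w$. By symmetry it suffices to treat $a>2w$. For $0\le x\le a-2w$, every path that ends within $w$ of $a$ reaches the level $(x+a)/2$. Reverse all steps after the first passage of this level. This map is injective, and the new endpoint lies in $[x-w,x+2w]$. Therefore $q\le\mathbb P_*(x-w\le W\le x+2w)$. Integrating over $x$ gives $q(a-2w)\le3w$, which proves the claim.

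When $|S'-\mu|\le w$, we have $|S-(\mu-2a)|\le w$. Consequently
$$|U-q|\le(2q|a|+w)/\mu\le11\eta .$$
It follows that $0\le\phi\le1$ and $\phi\ge U/(1+11\eta)\ge q-22\eta$. Taking expectations completes the proof. ∎

## 3 Finite-sample results

### 3.1 Arbitrary lengths and alternatives

For a probability vector $P$ and a signed vector $Q$ of total mass one, define
$$\rho(P,Q)=\max_{|\psi|\le1}\Big\{P\psi-Q\psi-\tfrac12P\psi^2\Big\}.$$
A point $x$ contributes $(Q(x)-P(x))^2/(2P(x))$ if $|Q(x)-P(x)|\le P(x)$, and $|Q(x)-P(x)|-P(x)/2$ otherwise. In particular,
$$\rho(P,Q)\le\min\{\|Q-P\|_1,\ \tfrac12\chi^2(Q,P)\},\qquad \chi^2(Q,P)=\sum (Q-P)^2/P. \tag{3.1}$$
By Jensen's inequality, $\rho$ does not increase when the same Markov kernel is applied to $P$ and $Q$.

Fix an alternative, and let $P_i$ be the law of $X_i$ under it. Set
$$D_+=\inf_{G\ \text{probability}}\sum_i\rho(P_i,P_{G,n_i}),\qquad 
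D_\pm=\inf_{G\ \text{signed, of mass }1}\sum_i\rho(P_i,P_{G,n_i}).$$
Let $D_\pm'$ be the value of $D_\pm$ after one longest document is removed from each side of the change. If the largest length occurs at least twice on each side, then $D_\pm/2\le D_\pm'\le D_\pm$.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for every $V$, all lengths and every alternative.*

1. *Every valid test has power at most $\alpha+C\sqrt{D_+}$. If $D_+\ge C\alpha^{-3}$, some valid test has power at least $1-\alpha$.*
2. *Every exact test has power at most $\alpha+C\sqrt{D_\pm}$. If $D'_\pm\ge C\alpha^{-3}$, some exact test of the form (2.2) has power at least $1-\alpha$.*

*The tests may depend on the alternative.*

***Proof.*** *Bounds on the power.* Let $\phi$ be exact and $G=\sum_s w_s\delta_{p_s}$. The integral of $\phi$ against $\bigotimes_iP_{G,n_i}$ is a polynomial in $w$. It equals $\alpha$ on the simplex, and hence on the whole hyperplane $\sum w_s=1$. Only finitely many moments of $G$ are involved, so
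$$\int\phi\ d\bigotimes_iP_{G,n_i}=\alpha\qquad\text{for every signed }G\text{ of mass one}. \tag{3.2}$$

For both classes it now suffices to prove that $\|\bigotimes Q_i-\bigotimes P_i\|_1\le C\sqrt D$ whenever $D=\sum\rho_i\le1$, where $\rho_i=\rho(P_i,Q_i)$.

Split $Q_i-P_i$ according to the two cases in the formula for $\rho$, and centre the first part. This gives $Q_i=(1+f_i)P_i+\sigma_i$ with
$$P_if_i=0,\qquad P_if_i^2\le2\rho_i,\qquad \|\sigma_i\|_1\le4\rho_i.$$
By the Cauchy–Schwarz inequality,
$$\Big\|\bigotimes(1+f_i)P_i-\bigotimes P_i\Big\|_1\le(e^{2D}-1)^{1/2},\qquad \|(1+f_i)P_i\|_1\le1+\rho_i .$$
Inserting the $\sigma_i$ one at a time adds at most $4De^{5D}$. This proves both bounds.

*Duality.* Let $D$ denote either infimum. The scores range over a compact convex set, so the minimax theorem gives $|\psi_i|\le1$ with
$$D=\mu-s/2,\qquad \mu=\sum_iP_i\psi_i-b,\qquad s=\sum_iP_i\psi_i^2 .$$
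Here $b$ is the maximum of $F(p)=\sum_i\mathbb E_{\mathrm{Mult}(n_i,p)}\psi_i$. In the signed case $F$ is constant, since otherwise $\int F\,dG$ is unbounded above. Replacing the maximizer $\psi$ by $t\psi$, $0\le t\le1$, cannot increase the objective. Hence $s\le\mu$, and so $s/2\le D\le\mu$.

*A valid test.* The variable $E=e^{-b/2}\prod_i(1+\psi_i(X_i)/2)$ has mean at most one under $H_0$. Rejecting when $E\ge1/\alpha$ is therefore valid. Moreover,
$$\log E\ge-b/2+\sum_i(\psi_i/2-\psi_i^2/4).$$
Under the alternative, the right side has mean $D_+/2$ and variance at most $2D_+$. Chebyshev's inequality gives the required power.

*An exact test.* On each side of the change, sort the documents by decreasing length. Pair ranks $1$ and $2$, ranks $3$ and $4$, and so on, and thin the longer member of each pair to the length of the shorter.

Every odd-ranked document except the first is no longer than the even-ranked one before it. The signed distance $D$ of the even-ranked documents is therefore at least $D'_\pm/2$. Take their dual scores and subtract $b$ from one of them, so that (2.1) holds. Under the alternative, $\mathbb ES=\mu\ge D$ and $\operatorname{Var}S\le\mu$, and each score has range at most $2$. Lemma 2.1 with $\eta=\alpha/44$ gives power at least $1-1/(\eta^2\mu)-\alpha/2\ge1-\alpha$. ∎

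### 3.2 The detection radii

Fix $V$ and a trimming fraction $\varepsilon\in(0,1/2)$. For $0\le v\le1/4$, let $\mathcal A(\Delta,v)$ be the set of alternatives with the following properties.

- The change occurs at a cumulative-word fraction in $[\varepsilon,1-\varepsilon]$.
- Each keyword probability has variance at most $v$ under $G_0$ and under $G_1$.
- The mean probability of some keyword changes by at least $\Delta$.

The null hypothesis remains unrestricted. For lengths in $[m,n]$, put
$$r=\frac n{\sqrt{mM}},\qquad K=\min\{m,\lceil\log(e+r)\rceil\},$$
$$\Delta_{\rm val}^2=\frac{1+nv+r}{M},\qquad \Delta_{\rm ex}^2=\frac{1+nv+r^2/K}{M}.$$

**Theorem 3.2.** *There are $c_0,C_0>0$, depending only on $\alpha,\varepsilon,V$, such that the following hold whenever $2\le m\le n\le c_0M$.*

1. *For every design with lengths in $[m,n]$, there is a valid test with power at least $1-\alpha$ throughout $\mathcal A(C_0\Delta_{\rm val},v)$. There is also an exact test with power at least $1-\alpha$ throughout $\mathcal A(C_0\Delta_{\rm ex},v)$. Neither test uses $v$ or the location of the change.*
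2. *Suppose that documents have length $m$ up to a month with cumulative-word fraction in $[\varepsilon,1-\varepsilon]$, and length $n$ afterwards. Then every valid test has power at most $2\alpha$ somewhere in $\mathcal A(c_0\Delta_{\rm val},v)$. Every exact test has power at most $2\alpha$ somewhere in $\mathcal A(c_0\Delta_{\rm ex},v)$.*

***Proof of part 2.*** We use one keyword and place the change where the length changes. Mixing laws are written as laws of $x=p-1/2$. There are at most $M/m$ short documents and $M/n$ long ones. By Theorem 3.1, it suffices to treat each term of the radius separately and to make the relevant distance small. Let $t$ be a small constant.

If a signed $G$ of mass one has moments $b_k=\int x^k\,dG$, orthogonal expansion in the word indicators gives
$$\chi^2\big(P_{G,m},\mathrm{Bin}(m,\tfrac12)\big)=\sum_{k=1}^m\binom mk4^kb_k^2. \tag{3.3}$$

*The terms $1/M$ and $nv/M$.* First take $G=G_0=\delta_0$ and $G_1=\delta_\Delta$, with $\Delta^2=t/M$. Next take $G=G_0$ uniform on $\{\pm\sqrt v\}$, and let $G_1$ give these points the weights $(1\pm\sqrt{tn/M})/2$. The squared changes are $t/M$ and $tnv/M$. In both cases (3.1) gives $D_\pm\le D_+\le Ct$.

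For the remaining terms we may assume $r\ge1$. We take $G_0=\delta_0$ and $G_1=\delta_\Delta$.

*The term $r/M$.* Let $\Delta^2=t^3r/M$, $w=tn/M$ and $y=(1-w)\Delta/w$. Then $\Delta\le y$ and $my^2\le t/r$. Put
$$G=(1-w)\delta_\Delta+w\delta_{-y}.$$
The long documents contribute at most $2wM/n=2t$ to $D_+$. We also have $b_1=0$, $b_2=\Delta y$ and $|b_k|\le b_2y^{k-2}$. By (3.3), the short documents contribute at most $C(M/m)m^2\Delta^2y^2\le Ct^4$.

*The term $r^2/(KM)$.* Let $\Delta=tn/(M\sqrt{mK})$ and $y=\sqrt{K/m}/10$, so that $\Delta\le y/2$. Consider the functional $f\mapsto f(0)-f(\Delta)$ on polynomials of degree at most $K$, with the supremum norm on $[-y,y]$. By Bernstein's inequality $|f'(x)|\le K\|f\|_\infty/\sqrt{y^2-x^2}$, its norm is at most
$$s=2\Delta K/y=20tn/M .$$
By the Hahn–Banach theorem, it is represented by a signed measure $\sigma$ on $[-y,y]$ with $\|\sigma\|_1\le s$. Put $G=\delta_\Delta+\sigma$.

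The long documents contribute at most $20t$ to $D_\pm$. Further, $G$ has mass one, $b_1=\dots=b_K=0$, and $|b_k|\le2sy^k$. If $K=m$, then (3.3) vanishes. Otherwise it is at most
$$4s^2\sum_{k>K}\frac{(K/25)^k}{k!}\le s^29^{-K}\le\frac{s^2}{r^2}.$$
The short documents thus contribute at most $(M/m)s^2/r^2=400t^2$. ∎

***Proof of part 1.*** Put $\eta=\alpha/88$. We first choose a large constant $A$, and then $c_0$ small and $C_0$ large. Other constants do not depend on these three. Let $\Delta$ denote $C_0\Delta_{\rm ex}$ or $C_0\Delta_{\rm val}$, as appropriate.

*Step 1: a pilot sample.* For each keyword separately, replace each word indicator by a fair coin with probability $1/2$. This halves the change and moves all keyword probabilities into $[1/4,3/4]$.

Call the documents contained in the first $\varepsilon M$ words one *side*, and those contained in the last $\varepsilon M$ words the other. On each side, sort by decreasing length, form consecutive triples, and thin each triple to its shortest member. We obtain three independent copies of one design, with lengths $\ell_j\in[m,n]$ and at least $\varepsilon M/4$ words on each side.

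In the first copy, select the keyword whose relative frequencies on the two sides differ most. Label the sides $0$ and $1$ so that this difference, side $1$ minus side $0$, is $\mu\ge0$. If $\mu=0$, put $\phi=\alpha$. Let $\hat p$ be the frequency on side $0$, projected onto $[1/4,3/4]$. Let $\pi_0,\pi_1$ be the true means of the selected keyword.

Under the alternative, each frequency has variance at most $C(1+nv)/M$. With probability at least $1-\alpha/4$, therefore,
$$\mu\ge\Delta/4,\qquad|\pi_1-\pi_0-\mu|\le\eta\mu/4,\qquad \max_{s=0,1}|\pi_s-\hat p|\le2\mu. \tag{3.4}$$
We condition on the first copy. The size statements below hold for all its outcomes, and the power statements hold on (3.4).

*Step 2: a bounded contrast.* Let $m'$ be the smaller of the two word-weighted median lengths of the sides. Documents with $\ell_j\ge m'$ hold at least half of the words on each side. Those with $\ell_j\le m'$ hold at least half of the words on one side.

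Give the documents with $\ell_j\ge m'$ weights $a_j$ proportional to $\ell_j$, summing to $-1$ on side $0$ and to $1$ on side $1$. Then $|a_j|\le C\ell_j/M$. For odd $k\le m'/2$, let $f$ and $f_\ell$ be the polynomial and its unbiased estimator from Lemma A.1. The scores $\psi_j=a_jf_{\ell_j}$ satisfy (2.1). Compute $S$ and $S'$ from the second and third copies.

Lemma A.1 gives
$$|\psi_j|\le\frac{C\ell_je^{2k^2/\ell_j}}{Mk}. \tag{3.5}$$
Under the alternative it also gives
$$\operatorname{Var}S\le \frac{C(nv+e^{Ck^2/m'})}M,\qquad|\mathbb ES-(\pi_1-\pi_0)|\le Ck(v+\mu^2)\mathbf 1\{k>1\}. \tag{3.6}$$

Let $k_*$ be the smallest odd integer that is at least $An/(M\mu)$. If $1<k\le k_*$, then $k\le3An/(M\mu)$, and the bias in (3.6) is at most
$$CA\Big(\frac{nv}{M\mu^2}+\frac nM\Big)\mu\le\frac{\eta\mu}4.$$
Hence
$$|\mathbb ES-\mu|\le\eta\mu/2\qquad\text{whenever }k\le k_*. \tag{3.7}$$

*Step 3: the exact test.* Let $c_1\le1/2$ be a small constant. If $k_*=1$ or $k_*\le c_1\sqrt{mK}$, use (2.2) with $k=k_*$. Otherwise put $\phi=\alpha$. On (3.4) the first case occurs, because $\mu\ge C_0n/(4M\sqrt{mK})$.

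In that case, the choice of $c_1$ ensures $e^{Ck^2/m}\le C'(e+r)$. Since $r^2\le n/m$, the convex function $\ell\mapsto\ell e^{2k^2/\ell}$ is at most $Cn$ at both ends of $[m,n]$. By (3.5),
$$|\psi_j|\le Cn/(Mk)\le C\mu/A\le\eta\mu/2.$$
Lemma 2.1 shows that the test is exact.

Since $r\le C(1+r^2/K)$, (3.6) gives $\operatorname{Var}S\le C\Delta_{\rm ex}^2$. By (3.7) and Chebyshev's inequality, $\mathbb P(|S-\mu|>\eta\mu)\le\alpha/4$. Lemma 2.1 now gives total power at least $1-\alpha$.

*Step 4: the valid test.* Do not reject if $M\mu^2<C_0^2(1+r)/16$. This does not happen on (3.4). Let $k'$ be the largest odd integer not exceeding $\sqrt{m'/2}$. If $k_*\le k'$, use (2.2) with $k=k_*$. The exponentials in (3.5) and (3.6) are then bounded, and the argument of Step 3 applies.

If $k_*>k'$, take $k=k'$ and define
$$u(G)=\int\min\{(p-\hat p)^2,1/m'\}\,G(dp).$$
Under $H_0$, Lemma A.1 gives $\mathbb ES=0$ and $\operatorname{Var}S\le C(1+nu(G))/M$. Put $u_0=c_2M\mu^2/n$, where $c_2$ is a small constant depending on $\alpha$ and $\varepsilon$. Then
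$$\mathbb P_G(S\ge\mu/2)\le\alpha\qquad\text{whenever }u(G)\le u_0.$$

We use the shorter documents to exclude $u(G)>u_0$. From each document of the second copy with $\ell_j\le m'$, draw two disjoint sets of $h_j=\lfloor\ell_j/2\rfloor$ words. To a set with keyword count $x$, assign the value $\mathbb E\operatorname{sign}(x-\mathrm{Bin}(h_j,\hat p))$. Call the two values $Y_j$ and $Y_j'$.

Given $p$, they are independent with a common mean $e_j(p)$, and $e_j(\hat p)=0$. Differentiation gives
$$e_j'(p)=h_j\,\mathbb P\big(\mathrm{Bin}(h_j-1,p)-\mathrm{Bin}(h_j,\hat p)\in\{-1,0\}\big),$$
with independent binomials. By the local limit theorem, this is at most $C\sqrt{h_j}$ on $[1/4,3/4]$, and at least $c\sqrt{h_j}$ if also $|p-\hat p|\le h_j^{-1/2}$. Since $e_j$ is increasing and $h_j\le m'$,
$$c\,h_j\min\{(p-\hat p)^2,1/m'\}\le e_j(p)^2\le Ch_j(p-\hat p)^2.$$

Let $H=\sum_jh_jY_jY_j'/\sum_jh_j^2$. Under $H_0$ we have $\mathbb EH\ge c\,u(G)$. Under the alternative we have $\mathbb EH\le C(v+\mu^2)\le cu_0/4$. In both cases
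$$\frac{\operatorname{Var}H}{u_0^2}\le\frac{C}{mMu_0^2}=\frac{Cr^2}{c_2^2(M\mu^2)^2},$$
which is as small as we wish when $C_0$ is large.

Reject if $S\ge\mu/2$ and $H\le cu_0/2$. Under every null law, one of these two events has probability at most $\alpha$. Under the alternative, each fails with probability at most $\alpha/4$, by Chebyshev's inequality, (3.6) and (3.7). ∎

**Remark 3.3.** In the two-length design, rarefaction to length $m$ leaves at most $Mm/n$ words after the change. The first argument in part 2 then bounds the squared radius below by $cn/(mM)$. Taking $v=0$, $m$ fixed and $n=M^{3/4}$ gives the table in the introduction.

**Remark 3.4.** A valid test whose power is at least $\alpha$ against every change in keyword frequencies is exact, by continuity. Theorem 3.2 therefore also shows that all unbiased tests can be polynomially suboptimal.

## 4 Asymptotic results

We now show that, when $r\to0$, not even a constant factor need be lost. The tool is a Gaussian coupling that does not use the law of the summands. Its proof combines Lindeberg's method with the hedging argument behind the game-theoretic central limit theorem [12].

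**Lemma 4.1.** *Let $d\ge1$, $0<\gamma\le1$ and $0<\delta\le c_d\gamma$. There is a randomized map from sequences $\xi_1,\dots,\xi_R\in\mathbb R^d$ with $\|\xi_j\|\le\delta$ to a vector $Z$, with the following property. Whenever the $\xi_j$ are independent and centred, $Z$ is exactly $\mathcal N(0,I_d)$, and*
$$\mathbb P\Big(\Big\|Z-\sum_j\xi_j\Big\|>\gamma^{1/4}\Big)\le\mathbb P\Big(\Big\|\sum_j\xi_j\xi_j^\top-I_d\Big\|>\frac\gamma2\Big)+C_d\Big(\sqrt\gamma+\frac\delta{\gamma^3}\Big).$$

***Proof.*** Let $L$ have independent standard logistic coordinates. Let $q_{a,\Sigma}$ be the density of the independent sum $a+\mathcal N(0,\Sigma)+\gamma L$. Any such density $g$ satisfies
$$|(x\cdot\nabla)^sg|\le C_d(\|x\|/\gamma)^sg\quad(s\le3),\qquad g(z+x)\le e^{C_d\|x\|/\gamma}g(z).$$
These bounds hold for $\gamma L$ and are preserved by convolution.

Suppose $\Sigma\succeq xx^\top$ and $t=\|x\|/\gamma\le c_d$. Take $g=q_{a,\Sigma-xx^\top}$ and $g_s=(x\cdot\nabla)^sg$. Then $q_{a+x,\Sigma-xx^\top}(z)=g(z-x)$, and $q_{a,\Sigma}(z)=\mathbb Eg(z-\zeta x)$ for a standard normal $\zeta$. By Taylor's formula, both $q_{a+x,\Sigma-xx^\top}$ and $q_{a,\Sigma}-x\cdot\nabla q_{a,\Sigma}$ equal $g_0-g_1+g_2/2+O(t^3g_0)$. Hence, pointwise,
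$$q_{a,\Sigma}-x\cdot\nabla q_{a,\Sigma}\ge(1-C_dt^3)\,q_{a+x,\Sigma-xx^\top}. \tag{4.1}$$

Start from $a_0=0$, $\Sigma_0=(1+\gamma)I_d$ and $w_0=1$. Let $x_j=\xi_j\mathbf 1\{\Sigma_{j-1}\succeq\delta^2I_d\}$, and update
$$a_j=a_{j-1}+x_j,\qquad\Sigma_j=\Sigma_{j-1}-x_jx_j^\top,\qquad w_j=w_{j-1}(1-C_d\|x_j\|^3/\gamma^3).$$
With $q_j=q_{a_j,\Sigma_j}$, define
$$H=q_0-\sum_{j=1}^Rw_{j-1}\,x_j\cdot\nabla q_{j-1}.$$
Induction using (4.1) gives $H\ge w_Rq_R\ge0$, and $\int H=1$. Each summand has conditional mean zero given the past, so $\mathbb EH=q_0$.

Draw $Z'$ from the density $H$. It has exactly the law of $\sqrt{1+\gamma}\,Z+\gamma L$, with $Z$ standard normal. Draw $Z$ from the corresponding conditional law given $Z'$. Then $Z$ is standard normal and $\mathbb E\|Z-Z'\|^2\le C_d\gamma^2$.

Since $\sum\|x_j\|^2\le2d$, we have $w_R\ge1-C_d\delta/\gamma^3$. If $\|\sum\xi_j\xi_j^\top-I_d\|\le\gamma/2$, then $x_j=\xi_j$ for all $j$, and $q_R$ has second moment at most $C_d\gamma$ about $\sum\xi_j$. The bound follows from $H\ge w_Rq_R$ and Markov's inequality. ∎

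As in [10], let $C_k$ be the cumulative keyword count and $d_k=C_k-(M_k/M)C_T$. Let $\widehat\Sigma_p$ be the multinomial covariance matrix at the pooled frequencies.

**Theorem 4.2.** *Fix $V$, and consider a sequence of designs with lengths in $[m,n]$, where $m\ge2$ and $r\to0$. There is a randomized process $\mathbb B$, computed from the data, with two properties.*

1. *Under $H_0$, for every $G$ and every design in the sequence, $\mathbb B$ is exactly a standard $V$-dimensional Brownian bridge.*
2. *If $G=\delta_\pi$ and all $V+1$ coordinates of $\pi$ are positive, then*
$$\max_k\big\|\mathbb B(M_k/M)-M^{-1/2}\widehat\Sigma_p^{-1/2}d_k\big\|\xrightarrow{\mathbb P}0 .$$

***Proof.*** Note that $n/M\le r^2\to0$. Fix an integer $J\ge2$ and $\gamma>0$. Reserve the first documents, with about $\sqrt{nM}=o(M)$ words, as a pilot sample, and condition on them. Let $\hat p$ be their frequency vector. Let $\widetilde\Sigma$ be the multinomial covariance at $\hat p$, replaced by the identity if some coordinate of $\hat p$ is below $1/(2J)$.

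Let $k$ now be the smallest odd integer that is at least $\sqrt{rm}$. Then $k=1$ or $k^2\le9rm$. Apply the estimator $f_{n_i}$ of Lemma A.1 to each keyword, centred at its pilot frequency. This gives vectors $Y_i$ with $\|Y_i\|\le C/k$. Under every null law, their mean does not depend on $i$.

Put $R=\lfloor r^{1/4}M/n\rfloor$. Divide the remaining documents into $J$ consecutive bins, and each bin into $R$ blocks of $(1+o(1))M/(JR)$ words. This is possible because $n=o(M/R)$. Let $\bar Y_{bj}$ be the length-weighted mean in block $j$ of bin $b$. Choose a $(J-1)\times J$ matrix $O$ whose rows are orthonormal and orthogonal to the constant vector, and set
$$\xi_j=\frac{\sqrt{M/J}}R\,(O\otimes\widetilde\Sigma^{-1/2})(\bar Y_{bj})_{b\le J}.$$

Under every null law the $\xi_j$ are independent and centred, and $\|\xi_j\|\le C_J\sqrt M/(Rk)\le C_Jr^{1/4}$. Lemma 4.1 gives an exactly standard normal $Z$. The vector $J^{-1/2}(O^\top\otimes I_V)Z$ then has the law of the increments of a Brownian bridge on the grid $\{b/J\}$. Interpolate by independent Brownian bridges to obtain $\mathbb B$. For the finitely many designs where the conditions of the lemmas fail, use an independent bridge. This proves part 1.

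Now let $G=\delta_\pi$. Then $k\|\hat p-\pi\|\to0$ in probability, so $f'(\pi_s)\to1$ for each keyword $s$. By Lemma A.1, $Y_i-\mathbb EY_i$ equals the centred vector of keyword frequencies plus a centred error of variance $o(1/n_i)$, uniformly in $i$.

It follows that $\sum_j\operatorname{Cov}\xi_j\to I$. The bound on $\|\xi_j\|$ then gives $\sum_j\xi_j\xi_j^\top\to I$ in probability. It also follows that $J^{-1/2}(O^\top\otimes I_V)\sum_j\xi_j$ differs by $o_{\mathbb P}(1)$ from the increments of the standardized word-level CUSUM process over the bins. That process converges to a Brownian bridge by Donsker's theorem.

All these convergences are uniform over $\pi$ with coordinates at least $1/J$. Choose $\gamma$ sufficiently small in terms of $J$. By Lemma 4.1 and the continuity of Brownian paths, the distance in part 2 eventually exceeds $\delta_J$ with probability at most $\delta_J$, for some $\delta_J\to0$. Letting $J\to\infty$ sufficiently slowly proves part 2. ∎

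**Corollary 4.3.** *Under the conditions of Theorem 4.2, suppose that some $u_k=M_k/M$ lies in $[\varepsilon,1-\varepsilon]$. The statistic*
$$\max_{k:\ \varepsilon\le u_k\le1-\varepsilon}\frac{\|\mathbb B(u_k)\|^2}{u_k(1-u_k)}$$
*has a continuous null law that does not depend on $G$, and so yields an exact test. It differs from the statistic $B^\star$ of [10] by $o_{\mathbb P}(1)$ under every multinomial null with positive probabilities, and under all alternatives contiguous to it.*

By Theorem 3.2, no valid test can retain this local power on the two-length designs when $r\to\infty$.

We finally consider efficiency when heterogeneity is actually present. Fix $V$, $T$ and a bound $n$ on the lengths. Suppose that month $t$ contains $N(\nu_{t\ell}+o(1))$ documents of length $\ell$, and that $\nu_{tn}>0$ for some $t$. Write $\theta=P_{G,n}$ and $P_{G,\ell}=L_\ell\theta$, where $L_\ell$ is the thinning matrix.

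A *local alternative* at a $\theta$ with positive entries is a sequence of monthly mixing laws whose length-$n$ distributions are $\theta+N^{-1/2}(g_t+o(1))$. Its efficient information is
$$\mathcal I(\theta,g)=\min_{h:\,\sum_xh(x)=0}\ \sum_{t,\ell}\nu_{t\ell}\sum_x\frac{[L_\ell(g_t-h)(x)]^2}{L_\ell\theta(x)}.$$
This quantity involves the full law of the count vectors, including the dependence between words.

**Theorem 4.4.** *In this setting there is a randomized statistic $(\hat\theta,Z)$, depending on neither $G$ nor $g$, with the following properties.*

1. *Under $H_0$, $Z$ is exactly standard normal and independent of $\hat\theta$.*
2. *Under every local alternative, $\hat\theta\to\theta$ in probability and $Z\Rightarrow\mathcal N(\zeta(\theta,g),I)$. The known function $\zeta$ is continuous in $\theta$ and linear in $g$, and $\|\zeta\|^2=\mathcal I$.*

*If $\mathcal I>0$, the exact test that rejects when $\zeta(\hat\theta,g)^\top Z>z_{1-\alpha}\|\zeta(\hat\theta,g)\|$ has limiting power $\Phi(\sqrt{\mathcal I}-z_{1-\alpha})$. No sequence of exact tests does better. If the support of $G$ has nonempty interior in the simplex, no sequence of valid tests does better.*

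***Proof.*** Call $(t,\ell)$ a cell if $\nu_{t\ell}>0$. Consider arrays with one vector for each cell, with the inner product
$$\langle a,b\rangle_\theta=\sum_{t,\ell}\nu_{t\ell}\sum_x a_{t\ell}(x)b_{t\ell}(x)/L_\ell\theta(x).$$
Among the arrays that sum to zero in every cell, take those orthogonal to all $(L_\ell h)_{t,\ell}$ with $\sum h=0$. Choose an orthonormal basis of this space, continuous in $\theta$, by the Gram–Schmidt procedure. Let $A(\theta)$ map an array to its inner products with this basis.

The array $(L_\ell\theta)$ is orthogonal to every zero-sum array. Hence $A(\theta)$ annihilates $(L_\ell\theta')$ for *every* vector $\theta'$. Put $\zeta(\theta,g)=A(\theta)(L_\ell g_t)_{t,\ell}$, so that $\|\zeta\|^2=\mathcal I$.

Let $\hat\theta$ be the empirical law of $\lceil\sqrt N\rceil$ reserved documents of length $n$. Replace it by the uniform vector if some entry is below $\gamma$. Split the rest of each cell into $R=\lfloor N^{3/4}\rfloor$ equal groups, discarding $o(N)$ documents. Let $\widehat P_j$ be the array of empirical laws of the $j$th groups, and set
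$$\xi_j=\frac{\sqrt N}R\,A(\hat\theta)\widehat P_j .$$

Given $\hat\theta$, these vectors are independent and centred under every null law. They are bounded by $C_\gamma N^{-1/4}$. Lemma 4.1 gives $Z$ and part 1. If the entries of $\theta$ exceed $2\gamma$, then $\sum\xi_j\xi_j^\top\to I$ in probability, uniformly in such $\theta$. Letting $\gamma\to0$ slowly, we obtain $Z-\sum\xi_j\to0$ in probability at every positive $\theta$. By contiguity the same holds under local alternatives. The multinomial central limit theorem now gives part 2.

For the upper bound on power, let $h$ attain the minimum in $\mathcal I$. For large $N$, $\theta+h/\sqrt N$ is a probability vector. The multinomial probabilities are linearly independent polynomials, so this vector equals $P_{G_N,n}$ for some signed $G_N$. By (3.2), exact tests have size $\alpha$ under the corresponding product probability law. Relative to this law, the log-likelihood ratio of the alternative converges to $\mathcal N(-\mathcal I/2,\mathcal I)$. The Neyman–Pearson lemma gives the bound.

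If the support of $G$ has nonempty interior, the same polynomials are linearly independent in $L^2(G)$. We can then take $dG_N=(1+q/\sqrt N)\,dG$ for a polynomial $q$. This is eventually a probability measure, so the bound applies to valid tests as well. ∎

## 5 Concluding remarks and outlook

Protection against unknown heterogeneity does not require cutting documents to a common length. For a fixed set of keywords, the multinomial CUSUM test can be made exact without loss of local power as long as $n=o(\sqrt{mM})$. Beyond this threshold, rare atypical documents can shift the frequencies in the many short texts while never appearing among the few long ones. A valid test can limit this effect by checking the dispersion of the short texts. An exact test must keep its size under signed mixtures, for which that check is uninformative, and so it pays more.

Several limitations remain. The documents are independent, and their lengths are treated as fixed. The tests are randomized, and we have not studied their computational cost or their behaviour in moderate samples. The radii in Theorem 3.2 are worst-case over keyword probabilities. Theorem 3.1 also applies to very rare keywords and growing vocabularies, and evaluating its two distances in those regimes is a natural next step.

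## References

[1] D. W. K. Andrews. Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper, 2012.

[2] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2022.

[3] A. Bose and S. S. Mukherjee. Changepoint analysis of topic proportions in temporal text data. arXiv:2112.00827, 2021.

[4] T. T. Cai, Z. T. Ke and P. Turner. Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381, 2023.

[5] A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.* 9, 2015.

[6] J. Hong, U. Karaoz, P. de Valpine and W. Fithian. To rarefy or not to rarefy: robustness and efficiency trade-offs of rarefying microbiome data. *Bioinformatics* 38, 2022.

[7] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory.* Springer, 1986.

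[8] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters.* American Mathematical Society, 1968.

[9] P. J. McMurdie and S. Holmes. Waste not, want not: why rarefying microbiome data is inadmissible. *PLoS Comput. Biol.* 10, 2014.

[10] B. Milošević and L. Perović. Change-point analysis of textual data: a flexible approach. arXiv:2611.12837, 2026.

[11] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 2000.

[12] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[13] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## Appendix A. Bounded unbiased scores

Related bounds on the Bernstein coefficients of Chebyshev polynomials appear in [13]. We need a version with no polynomial prefactor.

**Lemma A.1.** *Let $\hat p\in[0,1]$, let $k$ be odd, and let $\ell\ge2k$. The function*
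$$f(p)=\frac2k\sin\Big(k\arcsin\frac{p-\hat p}2\Big)$$
*is a polynomial of degree $k$, with $f(\hat p)=0$ and $f'(\hat p)=1$. On $[0,1]$ it satisfies $|f|\le2/k$, $|f'|\le C$ and $|f''|\le Ck$. Its unbiased estimator $f_\ell(X)$ from $X\sim\mathrm{Bin}(\ell,p)$ satisfies*
$$|f_\ell|\le\frac Ck\,e^{2k^2/\ell},\qquad\operatorname{Var}_pf_\ell\le\frac C\ell\,e^{Ck^2/\ell},\qquad\operatorname{Var}_p\Big(f_\ell-f'(p)\frac X\ell\Big)\le\frac{Ck^2}{\ell^2}\,e^{Ck^2/\ell}.$$
*The constants are absolute, and the last variance is zero if $k=1$.*

***Proof.*** The function $f$ is a rescaled odd Chebyshev polynomial. Let $1\le j\le k$ and $p\in[0,1]$. On the disc of radius $j/(2k)$ about $p$ we have $|(z-\hat p)/2|\le3/4$, and hence $|f(z)|\le2e^{Cj}/k$. Cauchy's estimate gives
$$|f^{(j)}(p)|/j!\le k^{-1}(Ck/j)^j .$$
This proves the derivative bounds.

Expand $f_\ell$ in products of the centred word indicators. By unbiasedness, its component of degree $j$ has variance
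$$\Big(\frac{f^{(j)}(p)}{j!}\Big)^2\frac{(p(1-p))^j}{\binom\ell j}\le\frac1{k^2}\,\frac{(Ck^2/\ell)^j}{j!}.$$
Summing over $j\ge1$ and over $j\ge2$ gives the two variance bounds.

For the supremum bound, note that $f_\ell(0)=f(0)$ and $f_\ell(\ell)=f(1)$. For $0<x<\ell$, put $y=x/\ell$ and $w=1-y+ye^{i\omega}$. Extracting a coefficient in the unbiasedness identity gives
$$f_\ell(x)\,\mathbb P(\mathrm{Bin}(\ell,y)=x)=\frac1{2\pi}\int_{-\pi}^{\pi}w^\ell f(ye^{i\omega}/w)\,e^{-ix\omega}\,d\omega .$$

The Bernstein–Walsh inequality states that $|f(z)|\le(a+\sqrt{a^2-1})^k\max_{[0,1]}|f|$, where $a=|z|+|1-z|$. Here $a=1/|w|$. Put $s^2=1-|w|^2=4y(1-y)\sin^2(\omega/2)$ with $s\ge0$. Since $k\le\ell/2$, the modulus of the integrand is at most
$$\frac2k\,|w|^{\ell-k}(1+s)^k\le\frac2k\exp\Big(\frac{2k^2}\ell-\frac{\ell s^2}8\Big).$$
The integral of $e^{-\ell s^2/8}$ is at most $C(\ell y(1-y))^{-1/2}$. By Stirling's formula, the binomial probability on the left is at least $c(\ell y(1-y))^{-1/2}$. Dividing proves the bound. ∎
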